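# DEFLATED KREDIT: SHARP LIMITS FOR DETECTING UNCORRELATED DEPENDENCE UNDER CONCENTRATED MARGINALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The KREDIT test of conditional independence is known to detect one family of dependent but uncorrelated vectors in dimension $d=o(n^{3/4})$. We determine how far this result can be improved. Consider vectors of dimensions $2\le p\le q$ whose conditional marginals are sub-Gaussian, have concentrated quadratic forms, and have total variance proportional to dimension. Their coupling is arbitrary. We prove that zero conditional covariance forces the distance signal to be $O(1/\sqrt{pq})$, and that this order is attained. When the conditioning variable takes a fixed finite number of values, the minimax detectable signal among these alternatives, with $N$ observations, has order $\min\{1/\sqrt{pq},\,1/(N\sqrt p)\}$. The lower bound covers all tests and holds with known Gaussian marginals. A closed-form modification of KREDIT attains the upper bound with finite-sample level control. For the original family, KREDIT itself is consistent when $d=o(n)$, and the modified test is consistent when $d=o(N^2)$.

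## 1 INTRODUCTION

Distance-based tests are attractive because they respond to dependence that covariances miss. In high dimensions, however, distance covariance is dominated by linear covariance (Zhu et al., 2020). The KREDIT paper (Anonymous, 2027) shows that some nonlinear sensitivity survives. Its *sign–radius family* has coordinates $X_j=S_jR_j$ and $Y_j=R_j^2$, $j\le d$, with independent uniform $S_j\in\{-1,1\}$ and $R_j\in\{1,2\}$. This family has zero cross-covariance, has distance signal at least $c/d$, and is detected when $d=o(n^{3/4})$. The same paper proves a testing lower bound at signal level $1/N$, using linearly correlated Gaussian alternatives.

These results leave two questions open. Can uncorrelated vectors carry a signal of larger order than $1/d$? Is $1/N$ still the detection limit when the signal is nonlinear? For concentrated marginals and growing dimensions, both answers are negative, and we find the exact orders.

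### 1.1 MAJOR CONTRIBUTIONS

We make three contributions. Each assumes the marginal concentration conditions of Definition 1 and takes $p\le q$.

*First, we bound the nonlinear signal for every coupling.* Suitably normalized distance covariance differs from the Frobenius norm of the cross-covariance by at most a constant, in all dimensions. The sign–radius family therefore already has the largest possible order of signal among uncorrelated laws.

*Second, we construct a test that gains a factor $\sqrt p$.* Under an uncorrelated alternative, the bilinear part of the distance feature supplies most of the noise and none of the signal. We remove it without estimating a covariance matrix. With finitely many strata, the resulting test detects conditionally uncorrelated alternatives at signal level $1/(N\sqrt p)$.

*Third, we prove a matching lower bound for $p\ge2$.* It holds for every sample size and every test. The hard alternatives are randomly rotated Gaussian vectors whose signs satisfy noisy parity constraints.

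### 1.2 RELATED WORKS

Taylor expansion of distances is the standard tool for analyzing distance covariance (Székely et al., 2007) in high dimensions, and we use it too. Zhu et al. (2020) identified the leading linear term. Gao et al. (2021) proved nonlinear power for structured models in moderately high dimension. Han & Shen (2024) obtained precise power results for jointly Gaussian laws, and Yan & Zhang (2023) related two-sample power to moment discrepancies. Our additional ingredient is an entropy bound on conditional means, of the type used by Bobkov & Götze (1999) and Russo & Zou (2016).

Changing a kernel's spectrum to improve power is also an established idea (Balasubramanian et al., 2021; Hagrass et al., 2024). Those works measure separation by stronger divergences, whereas we keep the distance signal as the target. Lower bounds are known for linear independence testing (Ramdas et al., 2016) and for estimating kernel discrepancies (Cribeiro-Ramallo et al., 2026). Our lower-bound proof combines a hidden-direction calculation, as in Diakonikolas et al. (2017), with a hybrid argument over directions, as in Bruna et al. (2021).

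Table 1: Comparison for uncorrelated laws with regular marginals, $2\le p\le q$, and constant conditioning variable.

| Quantity | Earlier result | This paper |
|---|---|---|
| Largest signal | Expansion remainder of order $p^{-1/2}$ (Zhu et al., 2020) | Order $1/\sqrt{pq}$, attained |
| Detectable signal | Lower bound $1/N$, for linear alternatives only (Anonymous, 2027) | Minimax order $\min\{1/\sqrt{pq},1/(N\sqrt p)\}$ |
| Sign–radius range | $d=o(n^{3/4})$ (Anonymous, 2027) | $d=o(n)$ for KREDIT; $d=o(N^2)$ after deflation |

Section 2 defines the problem and the test. Section 3 states the results, and Section 4 discusses their scope. Appendices A–C contain all proofs.

## 2 PROBLEM FORMULATION AND DEFLATED KREDIT

### 2.1 POPULATION TARGET AND MARGINAL REGULARITY

We observe $N$ independent copies of $(X,Y,Z)$, with $X\in\mathbb R^p$ and $Y\in\mathbb R^q$. By symmetry, we take $p\le q$ throughout. Primes mark independent copies. We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for Hilbert norms, and $\|\cdot\|_k$ for $L^k$ norms.

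In each dimension, let $\phi$ be a Hilbert-space feature map with
$$\langle\phi(x),\phi(x')\rangle=|x|+|x'|-|x-x'|.$$
This is $\sqrt2$ times the map in Anonymous (2027), so the KREDIT target is
$$\theta=\big\|\mathbb E\operatorname{Cov}\{\phi(X),\phi(Y)\mid Z\}\big\|^2,$$
where covariances are tensors. For constant $Z$, it is the squared distance covariance. Define
$$\tau_X^2=\mathbb E|X-X'|^2,\qquad \tau_Y^2=\mathbb E|Y-Y'|^2,\qquad \kappa=\|\operatorname{Cov}(X,Y)\|_F .$$
A subscript $z$ means that a quantity is computed under the conditional law given $Z=z$. Jensen's inequality gives
$$\theta\le\mathbb E\,\theta_Z. \tag{1}$$

**Definition 1.** Fix $K\ge4$. A law on $\mathbb R^k$ is *regular* if its centered version $W$ satisfies:

- **(R1)** $\mathbb E|W|^2\ge k/K^2$.
- **(R2)** $\mathbb Ee^{\langle u,W\rangle}\le e^{K^2|u|^2/2}$ for all $u$.
- **(R3)** $\|W^\top BW-\mathbb EW^\top BW\|_8\le K^2\|B\|_F$ for all symmetric $B$.

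We impose regularity on $X$ and $Y$ separately, never on their joint law. Standard Gaussian laws and both sign–radius marginals are regular for a fixed $K$. Unless stated otherwise, positive constants $c,C$ depend only on $K$.

### 2.2 ALGORITHM AND TEST STATISTIC

Suppose that $Z\in\{1,\dots,J\}$. In a stratum with $N_z$ observations, put $n=\lfloor N_z/3\rfloor$. Use the first $n$ observations to compute the means $\bar X,\bar Y$ and the traces $\hat v_X,\hat v_Y$ of the unbiased sample covariance matrices. Subtract these means from the next $2n$ observations. Group them into $n$ blocks $(x_{i1},y_{i1}),(x_{i2},y_{i2})$.

Let $w(x,y)=\{(|x|^2+\hat v_X)(|y|^2+\hat v_Y)\}^{-1/2}$. The *deflated kernel* is
$$\mathcal D(x,y;x',y')=|x-x'||y-y'|-\langle x,x'\rangle\langle y,y'\rangle\Big\{w(x,y)+w(x',y')-\frac1{2\sqrt{\hat v_X\hat v_Y}}\Big\}.$$
We form block contrasts and apply KREDIT's joint studentization:
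$$H_{ij}=\frac14\sum_{a,b,a',b'=1}^2(-1)^{a+b+a'+b'}\mathcal D(x_{ia},y_{ib};x_{ja'},y_{jb'}),\qquad T_z=\frac{\sum_{i<j}H_{ij}}{(\sum_{i<j}H_{ij}^2)^{1/2}}. \tag{2}$$
The weights make $(H_{ij})$ positive semidefinite, which controls the variance under alternatives.

**Algorithm 1** Deflated KREDIT at level $\alpha$

1. Split each stratum into training observations and evaluation blocks.
2. Compute $T_z$ from (2). Set $T_z=0$ if $n<2$ or a denominator vanishes.
3. Reject if $\max_zT_z>\sqrt{J/\alpha}$.

The test does not use $K$ and takes $O(N^2(p+q))$ operations.

## 3 THEORY

Section 3.1 bounds the signal, Section 3.2 studies power, and Section 3.3 proves optimality. The three theorems are nonasymptotic and are proved in Appendix B.

### 3.1 A SIGNAL BOUND FOR ARBITRARY COUPLINGS

**Theorem 1** (Largest nonlinear signal)**.**

*(a) If $Z$ is constant and $X,Y$ have regular marginals, then*
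$$\Big|\sqrt{\tau_X\tau_Y\theta}-\|\operatorname{Cov}(X,Y)\|_F\Big|\le C. \tag{3}$$

*(b) For arbitrary $Z$, if almost all conditional marginals are regular, then*
$$\theta\le\frac{C\{1+\mathbb E\|\operatorname{Cov}(X,Y\mid Z)\|_F^2\}}{\sqrt{pq}} .$$

*(c) For all $2\le p\le q$, some coupling of standard Gaussian vectors has zero cross-covariance and $\theta\ge c/\sqrt{pq}$.*

Thus all the dependence between two uncorrelated regular vectors produces no more signal than a bounded number of perfectly correlated coordinates.

The difficult case is $q\gg p$. Condition (R3) directly bounds the squared norm of the centered third-moment tensor $\mathbb E[Y\otimes XX^\top]$ by $Cq$, whereas we need $Cp$. The improvement holds because a noisy copy of $X$ carries only $O(p)$ units of information about $Y$.

### 3.2 POWER AGAINST UNCORRELATED ALTERNATIVES

**Theorem 2** (Level and power after deflation)**.** *Let $Z\in\{1,\dots,J\}$ and $\alpha,\beta\in(0,1)$. Algorithm 1 has level at most $\alpha$ under every law with $X\perp\!\!\!\perp Y\mid Z$. There is $C_1=C_1(K,J,\alpha,\beta)$ such that its power is at least $1-\beta$ whenever the conditional marginals are regular, $\operatorname{Cov}(X,Y\mid Z)=0$, and*
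$$\theta\ge\frac{C_1}{N\sqrt p}. \tag{4}$$
*Zero conditional covariance may be weakened to $\kappa_z^2\le\tau_{X,z}\tau_{Y,z}\theta_z/4$ for every $z$.*

To compare with the original method, take $Z$ constant. The KREDIT statistic $T_n$ is the ratio in (2), computed on $n$ evaluation observations with pair kernel $\langle\hat t_i,\hat t_j\rangle$, where
$$\hat t_i=\{\phi(X_i)-\hat m_X\}\otimes\{\phi(Y_i)-\hat m_Y\}.$$
The feature means $\hat m_X,\hat m_Y$ are averages over $m$ separate training observations.

**Proposition 1** (Threshold of the original statistic)**.** *Let $Z$ be constant and the marginals regular. Suppose that $n,p\to\infty$, $m\asymp n$, and $\sqrt{pq}=O(n)$. Then $T_n\to\infty$ in probability if $n\theta\to\infty$, and $T_n=O_P(1)$ if $n\theta=O(1)$. With the true feature means, both conclusions hold without the restriction $\sqrt{pq}=O(n)$.*

By Theorem 1, an uncorrelated regular law can have $n\theta\to\infty$ only if $n\gg\sqrt{pq}$. Algorithm 1 detects every such law with signal of order $1/\sqrt{pq}$ as soon as $N\gg\sqrt q$.

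**Corollary 1** (Sign–radius family)**.** *For the sign–radius family with constant $Z$ and $d\to\infty$, we have $\theta\asymp1/d$. With $m\asymp n$, KREDIT has power tending to one if $d=o(n)$, and its statistic is bounded in probability if $d\asymp n$. Algorithm 1 has power tending to one if $d=o(N^2)$.*

### 3.3 A MATCHING MINIMAX LOWER BOUND

Let $P_0$ make $X,Y,Z$ independent, with $X,Y$ standard Gaussian and any fixed law for $Z$.

**Theorem 3** (Uncorrelated Gaussian-marginal subexperiment)**.** *Let $2\le p\le q$, $N\ge1$, and $0<\gamma\le1$. There is a family $\{P_O\}$ with the same three marginals as $P_0$, in which $Z$ is independent of $(X,Y)$ and $\operatorname{Cov}(X,Y)=0$, such that every randomized test $\Psi$ satisfies*
$$\inf_O\theta(P_O)\ge c\min\Big\{\frac1{\sqrt{pq}},\frac\gamma{N\sqrt p}\Big\},\qquad \inf_O\mathbb E_{P_O^{\otimes N}}\Psi\le\mathbb E_{P_0^{\otimes N}}\Psi+\gamma .$$
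*Here $c>0$ is universal.*

Let $\mathcal A$ consist of the laws with $Z\in\{1,\dots,J\}$, regular conditional marginals, and zero conditional cross-covariance. Let $\theta_N^*$ be the infimum of the numbers $t>0$ for which some level-$\alpha$ test of conditional independence has power at least $1-\beta$ on $\{P\in\mathcal A:\theta(P)\ge t\}$.

**Corollary 2** (Minimax rate)**.** *Fix $K$, $J$, and $\alpha,\beta>0$ with $\alpha+\beta<1$. Uniformly over $2\le p\le q$ and $N\ge1$,*
$$\theta_N^*\asymp\min\Big\{\frac1{\sqrt{pq}},\frac1{N\sqrt p}\Big\}.$$

The transition occurs at $N\asymp\sqrt q$. Below it, even signals of the largest possible order cannot be detected uniformly.

## 4 CONCLUSIONS

For regular marginals, the inverse-dimension signal of the sign–radius example cannot be improved in order. Its dimension range improves to $d=o(N^2)$, and no test extends that range uniformly over uncorrelated regular laws with comparable signal. This is a worst-case statement: a test told the coordinate structure of one particular alternative can do better.

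The signal bound allows arbitrary conditioning variables, but our test requires finitely many strata. We have not optimized constants or run numerical experiments. Continuous conditioning and alternatives with further vanishing mixed moments remain open.

## A ASSUMPTIONS AND PRELIMINARY BOUNDS

### A.1 AN EXPLICIT FEATURE MAP

Let $\nu(ds)=s^{-3/2}ds/(2\sqrt\pi)$ on $(0,\infty)$. We use the classical identities (Schoenberg, 1938)
$$\sqrt u=\int(1-e^{-su})\,\nu(ds),\qquad u^{-1/2}=\int2se^{-su}\,\nu(ds). \tag{A.1}$$
For $s>0$ and a multi-index $\mathbf j$, put
$$\phi(x)_{s,\mathbf j}=\sqrt{(2s)^{|\mathbf j|}/\mathbf j!}\;x^{\mathbf j}e^{-s|x|^2}-\mathbf 1\{\mathbf j=0\}, \tag{A.2}$$
and regard $\phi(x)$ as an element of $L^2(\nu;\ell^2)$. Summing products over $\mathbf j$ gives
$$e^{-s|x-x'|^2}-e^{-s|x|^2}-e^{-s|x'|^2}+1.$$
By (A.1), $\phi$ therefore has the required inner products.

For $v>0$, define a linear map by $\ell_v(x)_{s,e_j}=\sqrt{2s}\,x_je^{-sv}$, where $e_j$ is the $j$th unit multi-index. All its other coordinates are zero. Then
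$$\langle\phi(x),\ell_v(x')\rangle=\frac{\langle x,x'\rangle}{\sqrt{|x|^2+v}},\qquad\langle\ell_v(x),\ell_v(x')\rangle=\frac{\langle x,x'\rangle}{\sqrt{2v}}. \tag{A.3}$$

### A.2 SCOPE OF THE REGULARITY CONDITIONS

The Hanson–Wright inequality bounds every fixed moment norm of a centered quadratic form by a multiple of $\|B\|_F$. It holds for independent uniformly sub-Gaussian coordinates (Rudelson & Vershynin, 2013) and for centered vectors with dimension-free convex concentration (Adamczak, 2015). These laws also satisfy (R2), so they are regular whenever (R1) holds.

Condition (R3) excludes a common random scale, such as the one in the simulations of Anonymous (2027). It cannot be dropped from Theorem 1. To see this, let $G\sim N(0,I_d)$, and let $(X,Y)$ equal $(G,2G)$ or $(2G,-G)$ with equal probabilities. The cross-covariance vanishes, and (R1) and (R2) hold. The $(s,e_j;t,e_j)$ coordinate of $\operatorname{Cov}\{\phi(X),\phi(Y)\}$ is
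$$2\sqrt{st}\,\{(1+2s+8t)^{-d/2-1}-(1+8s+2t)^{-d/2-1}\}.$$
The expression in braces is bounded away from zero for $sd\in[1,2]$ and $td\in[3,4]$. Squaring, integrating, and summing over $j$ gives $\theta\ge c$.

### A.3 DISTANCE EXPANSIONS

For a square-integrable Hilbert-valued variable $F$, write
$$\lambda(F)=\sup_{\|h\|=1}\mathbb E\langle h,F\rangle^2=\sup_{\mathbb Ef^2\le1}\|\mathbb E[fF]\|^2 .$$
Expanding $F$ in an orthonormal basis shows that
$$\|\mathbb E[F\otimes G]\|^2\le\lambda(G)\,\mathbb E\|F\|^2 . \tag{A.4}$$

Let $W\in\mathbb R^k$ be centered and regular. By (R2), $\lambda(W)\le K^2$ and $\|\langle u,W\rangle\|_8\le C|u|$. Define
$$\tau^2=\mathbb E|W-W'|^2\asymp k,\qquad a=|W|^2-\tau^2/2,\qquad V=|W-W'|^2-\tau^2=a+a'-2\langle W,W'\rangle .$$
Conditions (R2) and (R3) bound the $L^8$ norms of $a$, $|W|$, $\langle W,W'\rangle$, and $V$ by $C\sqrt k$.

Let $R_j$ be the remainder after the term in $V^j$ in
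$$|W-W'|=\tau+\frac V{2\tau}-\frac{V^2}{8\tau^3}+\frac{V^3}{16\tau^5}+\cdots. \tag{A.5}$$
For $j\le3$, the degree-$j$ Taylor remainder of $\sqrt{1+u}$ is at most $C|u|^{j+1}$ in absolute value on all of $[-1,\infty)$. Hence
$$\|R_0\|_8\le C,\quad\|R_1\|_4\le Ck^{-1/2},\quad\|R_2\|_2\le Ck^{-1},\quad\|R_3\|_2\le Ck^{-3/2}. \tag{A.6}$$

**Lemma 1.** *The centered feature $r=\phi(W)-\mathbb E\phi(W)$ satisfies*
$$\mathbb E\|r\|^2\le C\sqrt k,\quad\|\langle r,r'\rangle\|_8\le C,\quad\Big\|\langle r,r'\rangle-\frac{\langle W,W'\rangle}\tau\Big\|_4\le\frac C{\sqrt k},\quad\lambda(r)\le\frac C{\sqrt k}.$$

*Proof.* We have $\mathbb E\|r\|^2=\mathbb E|W-W'|\le\tau$. The kernel $\langle r,r'\rangle$ is the double centering of $-|W-W'|$. Double centering increases $L^j$ norms by a factor of at most four, so (A.6) gives the next two bounds. Finally, if $\mathbb Ef^2\le1$, then
$$\|\mathbb E[fr]\|^2=\mathbb E[ff'\langle r,r'\rangle]\le K^2/\tau+Ck^{-1/2}.\qquad\square$$

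**Lemma 2.** *Let $F$ be centered, square-integrable, Hilbert-valued, and arbitrarily coupled with $W$. Put $b=\|\mathbb E[F\otimes W]\|$ and $t=\mathbb E\|F\|^2$. Then*
$$\mathbb E[V\langle F,F'\rangle]=-2b^2,\qquad|\mathbb E[V^2\langle F,F'\rangle]|\le C\{k\lambda(F)+b\sqrt{kt}+t\}.$$

*Proof.* Terms of $V$ or $V^2$ involving only one copy contribute zero, because $F$ is centered. This gives the first identity and
$$\mathbb E[V^2\langle F,F'\rangle]=2\|\mathbb E[aF]\|^2-8\langle\mathbb E[F\otimes aW],\mathbb E[F\otimes W]\rangle+4\|\mathbb E[F\otimes WW^\top]\|^2 .$$
The first term is at most $Ck\lambda(F)$. Hölder's inequality gives $\lambda(aW)\le Ck$, and (R3) gives $\lambda(WW^\top-\mathbb EWW^\top)\le C$. Apply (A.4) to the other two terms. $\square$

## B PROOFS OF THE MAIN RESULTS

### B.1 PROOF OF THEOREM 1

Center $X$ and $Y$. By (A.4), $\kappa^2\le Cp$. For $0\le\sigma\le1$, let $X_\sigma=X+\sigma G$, with $G$ standard Gaussian and independent of $(X,Y)$.

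The vectors $X_\sigma$ are regular with a common constant depending only on $K$. Conditions (R1) and (R2) are immediate. For (R3), the cross term satisfies $\|X^\top BG\|_8\le C\||BX|\|_8\le C\|B\|_F$.

**Lemma 3** (Information bound)**.** *For $\sigma>0$, the variable $g_\sigma=\mathbb E[Y\mid X_\sigma]$ satisfies*
$$\lambda(g_\sigma)\le K^2,\qquad\mathbb E|g_\sigma|^2\le K^2p\log(1+K^2/\sigma^2),\qquad\|\langle g_\sigma,g_\sigma'\rangle\|_2^2\le K^2\mathbb E|g_\sigma|^2 .$$

*Proof.* The first bound is Jensen's inequality, and it implies the third. Let $D$ be the Kullback–Leibler divergence of the conditional law of $Y$ given $X_\sigma$ from its marginal law. The variational formula for this divergence and (R2) give
$$\langle u,g_\sigma\rangle\le D+K^2|u|^2/2\quad\text{for all }u.$$
Thus $|g_\sigma|^2\le2K^2D$. By data processing and the Gaussian maximum-entropy bound,
$$\mathbb ED=I(X_\sigma;Y)\le I(X_\sigma;X)\le\tfrac p2\log(1+K^2/\sigma^2).\qquad\square$$

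**Lemma 4.** *Let $M=\|\mathbb E[\phi(X)\otimes Y]\|^2=-\mathbb E[|X-X'|\langle Y,Y'\rangle]$. Then*
$$|\tau_XM-\kappa^2|\le C(1+\kappa).$$

*Proof.* Let $\tau_\sigma,V_\sigma,M_\sigma$ be the quantities corresponding to $X_\sigma$, and put $A_j(\sigma)=\mathbb E[V_\sigma^j\langle Y,Y'\rangle]$. Lemma 2 gives $A_1(\sigma)=-2\kappa^2$. In any expectation against a function of $(X_\sigma,X_\sigma')$, we may replace $\langle Y,Y'\rangle$ by $\langle g_\sigma,g_\sigma'\rangle$.

*Step 1: polynomial terms.* At $\sigma=1$, apply Lemma 2 with $F=g_1$ to $A_2$, and Cauchy–Schwarz to $A_3$. Lemma 3 yields
$$|A_2(1)|\le Cp(1+\kappa),\qquad|A_3(1)|\le Cp^{3/2}\sqrt p=Cp^2. \tag{B.1}$$
Put $\omega=2\sigma^2$. Given $(X,Y,X',Y')$, the difference $V_\sigma-V_0$ is a centered, scaled noncentral chi-square variable. Its second and third moments are
$$4\omega(V_0+\tau_X^2)+2\omega^2p\qquad\text{and}\qquad24\omega^2(V_0+\tau_X^2)+8\omega^3p.$$
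Since $\mathbb E\langle Y,Y'\rangle=0$, it follows that
$$A_2(\sigma)=A_2(0)-8\omega\kappa^2,$$
$$A_3(\sigma)=A_3(0)+12\omega A_2(0)-2\kappa^2(12\omega\tau_X^2+6\omega^2p+24\omega^2).$$
As $\kappa^2\le Cp$, the bounds (B.1) extend to $\sigma=0$ and then to every $\sigma\in[0,1]$.

*Step 2: the remainder.* Now take $\sigma=1/p$. By (A.5),
$$M_\sigma=\frac{\kappa^2}{\tau_\sigma}+\frac{A_2(\sigma)}{8\tau_\sigma^3}-\frac{A_3(\sigma)}{16\tau_\sigma^5}-\mathbb E[R_3\langle g_\sigma,g_\sigma'\rangle].$$
By (A.6) and Lemma 3, the last term has absolute value at most $Cp^{-3/2}\sqrt{p\log(2p)}\le Cp^{-1/2}$. Also $\tau_\sigma^2-\tau_X^2=2/p$. Therefore
$$|M_\sigma-\kappa^2/\tau_X|\le C(1+\kappa)/\sqrt p .$$

*Step 3: removing the noise.* By (A.1),
$$|x|=\int(1-\cos\langle\xi,x\rangle)\,\Pi(d\xi),\qquad \Pi=\int N(0,2sI_p)\,\nu(ds).$$
Consequently,
$$M-M_\sigma=\int\big|\mathbb E[e^{i\langle\xi,X\rangle}Y]\big|^2(1-e^{-\sigma^2|\xi|^2})\,\Pi(d\xi).$$
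Applying $\lambda(Y)\le K^2$ to the cosine and sine parts bounds the squared modulus by $K^2$. Hence
$$0\le M-M_\sigma\le K^2\mathbb E|\sqrt2\sigma G|\le C/\sqrt p.$$
Combine this with Step 2 and multiply by $\tau_X$. $\square$

We now prove part (a). Put $r=\phi(X)-\mathbb E\phi(X)$, so that $\theta=-\mathbb E[\langle r,r'\rangle|Y-Y'|]$. Expand $|Y-Y'|$ to second order, and apply Lemma 2 with $W=Y$, $F=r$, and $b^2=M$. Lemma 1 and (A.6) give
$$\Big|\theta-\frac M{\tau_Y}\Big|\le\frac C{q^{3/2}}\Big\{\frac q{\sqrt p}+p^{1/4}\sqrt{Mq}+\sqrt p\Big\}+\frac Cq .$$
Lemma 4 implies $p^{1/4}\sqrt M\le C(1+\kappa)$. Multiply by $\tau_X\tau_Y\asymp\sqrt{pq}$, use $p\le q$, and apply Lemma 4 again. We obtain
$$|\tau_X\tau_Y\theta-\kappa^2|\le C(1+\kappa).$$
For $\kappa\ge1$, dividing by $\sqrt{\tau_X\tau_Y\theta}+\kappa$ proves (3). For $\kappa<1$, both terms on the left of (3) are bounded.

Part (b) follows by applying (a) conditionally and using (1). Part (c) is the case $\epsilon=1$ of (B.5) below. $\square$

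### B.2 PROOF OF THEOREM 2

**Lemma 5.** *Let $\psi_1,\dots,\psi_n$, $n\ge2$, be i.i.d. square-integrable Hilbert-valued variables. Put $H_{ij}=\langle\psi_i,\psi_j\rangle$, $\mu=\|\mathbb E\psi_1\|^2$, and $\varsigma=\|H_{12}\|_2$. Let $U$ be the average of $H_{ij}$ over $i<j$, and let $T$ be the ratio in (2). Then*
$$\operatorname{Var}U\le4\mu\varsigma/n+4\varsigma^2/n^2. \tag{B.2}$$
*If $\Lambda=n\mu/\varsigma\ge1$, then $\Pr(T\ge\sqrt\Lambda/4)\ge1-33/\Lambda$.*

*Proof.* The operator $\mathbb E[\psi_1\otimes\psi_1]$ has Hilbert–Schmidt norm $\varsigma$. Hence $\mathbb E\langle\psi_1,\mathbb E\psi_1\rangle^2\le\mu\varsigma$, and the variance formula for a U-statistic gives (B.2).

Chebyshev's inequality gives $\Pr(U<\mu/2)\le32/\Lambda$. By Markov's inequality, the average of $H_{ij}^2$ exceeds $\Lambda\varsigma^2$ with probability at most $1/\Lambda$. Outside these events,
$$T\ge\frac n2\cdot\frac{\mu/2}{\varsigma\sqrt\Lambda}=\frac{\sqrt\Lambda}4.\qquad\square$$

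**Representation and level.** Condition on all the $Z$ values and fix a stratum. Let $\phi_X,\phi_Y$ denote $\phi$ on the two spaces, and put $\ell_X=\ell_{\hat v_X}$ and $\ell_Y=\ell_{\hat v_Y}$. Write $\delta_if=f(x_{i1})-f(x_{i2})$, and likewise for functions of $y$. By (A.3), the kernel in (2) is $H_{ij}=\langle\psi_i,\psi_j\rangle$, where
$$\psi_i=\tfrac12\{\delta_i\phi_X\otimes\delta_i\phi_Y-\delta_i\ell_X\otimes\delta_i\ell_Y\}.$$

Under the null, exchanging $y_{i1}$ and $y_{i2}$ preserves the joint law and changes the sign of $\psi_i$. The denominator of $T_z$ is unchanged. Averaging over all such exchanges gives $\mathbb ET_z^2\le1$. Markov's inequality and a union bound prove the level claim.

**Signal and noise in one stratum.** Consider an alternative with $\kappa_z^2\le\tau_{X,z}\tau_{Y,z}\theta_z/4$. We drop the subscript $z$ from marginal quantities. Put $e_X=\bar X-\mathbb EX$ and $v_X=\tau_X^2/2$.

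The estimator $\hat v_X$ is a U-statistic with kernel $|X-X'|^2/2$, so its variance is at most $Cp/n$. Hence, with probability at least $1-C/L$,
$$|e_X|^2+(\hat v_X-v_X)^2\le Lp/n,$$
together with the analogous bound for $Y$. Choose $L$ so that this probability is at least $1-\beta/3$, and condition on such a training sample. Constants may now depend on $\beta$.

For $n\ge n_0(K,\beta)$, we have $|e_X|^2\le p$ and $\hat v_X\ge v_X/2$, and likewise for $Y$. Distance covariance is translation invariant, so (A.3) gives
$$\sqrt\mu=\|\mathbb E\psi_1\|\ge\sqrt{\theta_z}-\frac{\kappa_z}{(4\hat v_X\hat v_Y)^{1/4}}\ge(1-2^{-1/2})\sqrt{\theta_z}. \tag{B.3}$$

To bound the noise, let $\eta_X=\phi_X-\ell_X$ and define
$$h(x)=(|x|^2+\hat v_X)^{-1/2}-\tau_X^{-1},\qquad h_0=(2\hat v_X)^{-1/2}-\tau_X^{-1}.$$
Insert the first-order expansion (A.5) and the identities (A.3). The multiples of $\langle\delta_1x,\delta_2x\rangle/\tau_X$ cancel, leaving
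$$\begin{aligned}\langle\delta_1\eta_X,\delta_2\eta_X\rangle={}&-\sum_{a,b=1}^2(-1)^{a+b}R_1(x_{1a},x_{2b})+h_0\langle\delta_1x,\delta_2x\rangle\\&+\sum_{a=1}^2(-1)^a\{h(x_{1a})\langle x_{1a},\delta_2x\rangle+h(x_{2a})\langle x_{2a},\delta_1x\rangle\}.\end{aligned}$$
Every Euclidean inner product here has $L^8$ norm at most $C\sqrt p$, by independence of the blocks and (R2). Writing $x=W-e_X$ with $W$ centered, we have
$$|x|^2+\hat v_X-\tau_X^2=(|W|^2-v_X)-2\langle W,e_X\rangle+|e_X|^2+(\hat v_X-v_X).$$
This has $L^8$ norm at most $C(\sqrt p+p/n)$. The function $u^{-1/2}$ has Lipschitz constant $Cp^{-3/2}$ on $[v_X/2,\infty)$. Therefore
$$\|h(x)\|_8+|h_0|\le Cp^{-1/2}(p^{-1/2}+n^{-1}).$$
Hölder's inequality and (A.6) now give
$$\|\langle\delta_1\eta_X,\delta_2\eta_X\rangle\|_4\le C(p^{-1/2}+n^{-1}).$$
The same bound holds for $\eta_Y=\phi_Y-\ell_Y$, because $q\ge p$. The corresponding inner products for $\phi_Y$ and $\ell_X$ have $L^4$ norm at most $C$, by (A.6) and (A.3).

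Write $\psi_i=(F_i+G_i)/2$, where $F_i=\delta_i\eta_X\otimes\delta_i\phi_Y$ and $G_i=\delta_i\ell_X\otimes\delta_i\eta_Y$. As positive operators,
$$\psi_i\otimes\psi_i\preceq\tfrac12(F_i\otimes F_i+G_i\otimes G_i).$$
Take expectations and then Hilbert–Schmidt norms. By Hölder's inequality,
$$\varsigma\le\tfrac12\|\langle F_1,F_2\rangle\|_2+\tfrac12\|\langle G_1,G_2\rangle\|_2\le C(p^{-1/2}+n^{-1}). \tag{B.4}$$

**Choosing the stratum.** Let $\pi_z=\Pr(Z=z)$. By (1) and (4), some $z$ satisfies
$$N\pi_z\theta_z\ge\frac{C_1}{J\sqrt p}.$$
Theorem 1(a) and the assumption on $\kappa_z$ give $\theta_z\le C/\sqrt{pq}$. Hence $N\pi_z\ge cC_1\sqrt q/J$.

For large $C_1$, Chebyshev's inequality shows that, with probability at least $1-\beta/3$,
$$n\ge N\pi_z/12\ge\max(n_0,\sqrt p).$$
On this event and the training event, (B.3) and (B.4) give $\Lambda\ge cn\theta_z\sqrt p\ge cC_1/J$. Increase $C_1$ until $\sqrt\Lambda/4>\sqrt{J/\alpha}$ and $33/\Lambda\le\beta/3$. Lemma 5 completes the proof. $\square$

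### B.3 PROOF OF THEOREM 3

**Construction.** The independent variable $Z$ affects neither the target nor total variation, so we omit it. Put $k=\lfloor p/2\rfloor$ and $l=\lceil k/2\rceil\ge p/6$. Split $x$ into two blocks $a,b\in\mathbb R^k$ and at most one remaining coordinate.

For $0\le\epsilon\le1$ and $0\le j\le l$, let $Q_j$ have density
$$\prod_{i=1}^j\{1+\epsilon\operatorname{sgn}(a_ib_iy_i)\}$$
with respect to the standard Gaussian law. Integrating out $x$ or $y$ shows that both marginals are standard Gaussian. Any one coordinate of $X$ is independent of $Y$, so the cross-covariance vanishes.

Let $\mathcal G=O(k)\times O(k)\times O(q)$ act on $(a,b,y)$. Define $P_O$ as the image of $Q_l$ under $O\in\mathcal G$. These maps preserve the marginals, zero covariance, and $\theta$.

**Signal.** Under $Q_l$, the absolute values of the coordinates are independent half-normal variables, independent of all the signs. For $j\le l$, take the coordinate of $\operatorname{Cov}\{\phi(X),\phi(Y)\}$ indexed in (A.2) by $(s,a_jb_j)$ and $(t,y_j)$. It equals
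$$2s\sqrt{2t}\;\epsilon\,(2/\pi)^{3/2}(1+2s)^{-(p+2)/2}(1+2t)^{-(q+1)/2}.$$
Square it, integrate against $\nu\otimes\nu$ over $s\le1/p$ and $t\le1/q$, and sum over $j$. This gives
$$\theta(P_O)\ge c\,l\epsilon^2p^{-3/2}q^{-1/2}\ge\frac{c'\epsilon^2}{\sqrt{pq}}, \tag{B.5}$$
with universal constants. Choose $\epsilon^2=\min\{1,\gamma\sqrt q/N\}$.

**Adding one constraint.** Put $\mathbb Q_j=Q_j^{\otimes N}$. Write $\mathcal G\mathbb Q$ for the law obtained by applying one Haar-distributed element of $\mathcal G$ to the entire sample.

Let $\mathcal G_j$ be the subgroup fixing the first $j-1$ coordinate vectors of each block. It leaves $\mathbb Q_{j-1}$ invariant, and Haar invariance gives $\mathcal G(\mathcal G_j\mathbb Q)=\mathcal G\mathbb Q$. By data processing,
$$\operatorname{TV}(\mathcal G\mathbb Q_j,\mathcal G\mathbb Q_{j-1})\le\operatorname{TV}(\mathcal G_j\mathbb Q_j,\mathbb Q_{j-1}).$$
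The likelihood ratio for the pair on the right is
$$L_j=\mathbb E_{u,v,w}\prod_{i=1}^N\Big\{1+\epsilon\operatorname{sgn}\big(\langle u,a^{(i)}\rangle\langle v,b^{(i)}\rangle\langle w,y^{(i)}\rangle\big)\Big\}.$$
Here $u,v,w$ are independent uniform unit vectors supported on coordinates $j,j+1,\dots$ of their blocks. Their dimensions are $k_j,k_j,q_j$, where
$$k_j=k-j+1\ge l,\qquad q_j=q-j+1\ge q/2.$$
Under $\mathbb Q_{j-1}$, all these coordinates are independent standard Gaussians.

Sheppard's formula states that two standard jointly Gaussian variables with correlation $\rho$ have sign correlation $f(\rho)=(2/\pi)\arcsin\rho$. This function is odd and satisfies $|f(\rho)|\le|\rho|$. Put $U=\langle u,u'\rangle$, $V=\langle v,v'\rangle$, and $W=\langle w,w'\rangle$. Using $1+x\le e^x$ and the symmetry of $W$,
$$\mathbb E_{\mathbb Q_{j-1}}L_j^2=\mathbb E\{1+\epsilon^2f(U)f(V)f(W)\}^N\le\mathbb E\cosh(N\epsilon^2UVW).$$
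The spherical moments satisfy $\mathbb EW^{2i}\le(2i-1)!!/q_j^i$, so $\mathbb E\cosh(tW)\le e^{t^2/(2q_j)}$. Since $N\epsilon^2\le\gamma\sqrt q$ and $e^x\le1+2x$ on $[0,1]$,
$$\mathbb E_{\mathbb Q_{j-1}}L_j^2\le\mathbb Ee^{\gamma^2U^2V^2}\le1+\frac{2\gamma^2}{k_j^2}\le1+\frac{2\gamma^2}{l^2}.$$

**Summing the steps.** Each step has total variation at most $\frac12(\mathbb EL_j^2-1)^{1/2}\le\gamma/l$. Since $\mathcal G\mathbb Q_0=P_0^{\otimes N}$, the triangle inequality gives
$$\operatorname{TV}\Big(\int P_O^{\otimes N}\,dO,\;P_0^{\otimes N}\Big)\le\gamma .$$
The infimum of the power is at most its Haar average, which proves the theorem. $\square$

## C REMAINING PROOFS

### C.1 PROOF OF PROPOSITION 1

Center $X$ and $Y$, and let $r_X,r_Y$ be their centered features. The oracle kernel is $H=\langle r_X,r_X'\rangle\langle r_Y,r_Y'\rangle$. Lemma 1 gives
$$\|H\|_4\le C,\qquad\Big\|H-\frac{\langle X,X'\rangle\langle Y,Y'\rangle}{\tau_X\tau_Y}\Big\|_2\le\frac C{\sqrt p}.$$
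Comparing the Frobenius norm of a matrix with its trace,
$$\|\langle X,X'\rangle\langle Y,Y'\rangle\|_2=\|\mathbb E[XX^\top\otimes YY^\top]\|_F\ge\frac{\mathbb E|X|^2|Y|^2}{\sqrt{pq}}\ge\frac{\tau_X^2\tau_Y^2}{4\sqrt{pq}}-C .$$
Thus $\|H\|_2\ge c$ for large $p$.

Let $\Delta_X=\hat m_X-\mathbb E\phi(X)$, and define $\Delta_Y$ likewise. By Lemma 1, $\mathbb E\|\Delta_X\|^2\le C\sqrt p/m$. The Marcinkiewicz–Zygmund inequality, applied conditionally on an evaluation point, gives $\|\langle r_X,\Delta_X\rangle\|_8\le C/\sqrt m$. The analogous bounds hold for $Y$, and the assumptions imply $\sqrt q/m\to0$. Hence the fitted kernel satisfies
$$\|\hat H-H\|_4=o_P(1),$$
with the norm taken conditionally on training.

The conditional mean of $\hat H$ is $\mu=\|\mathbb E[r_X\otimes r_Y]+\Delta_X\otimes\Delta_Y\|^2$. Moreover,
$$n\|\Delta_X\|^2\|\Delta_Y\|^2=O_P(n\sqrt{pq}/m^2)=O_P(1).$$
Therefore $\sqrt{n\mu}=\sqrt{n\theta}+O_P(1)$.

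If $n\theta\to\infty$, Lemma 5 gives $T_n\to\infty$ in probability. If $n\theta=O(1)$, then (B.2) gives $nU=O_P(1)$. The average of $\hat H_{ij}^2$ has conditional mean at least $c^2-o_P(1)$ and conditional variance at most $2\|\hat H\|_4^4/n$. It is thus bounded away from zero in probability, and $T_n=O_P(1)$.

With the true means, $\Delta_X=\Delta_Y=0$, and the restriction on $\sqrt{pq}$ is not used. $\square$

### C.2 PROOFS OF COROLLARIES 1 AND 2

Theorem 1 gives $\theta\le C/d$ for the sign–radius family. The reverse inequality is Proposition 10 of Anonymous (2027), and we include a short verification. Center $Y_j$ at $5/2$, so that $|Y|^2=9d/4$. The covariance coordinate indexed in (A.2) by $(s,x_j^2)$ and $(t,y_j)$ is
$$\tfrac32s\sqrt t\,(4e^{-4s}-e^{-s})\Big(\frac{e^{-s}+e^{-4s}}2\Big)^{d-1}e^{-9td/4}.$$
It is at least $cs\sqrt t$ for $s,t\le1/(4d)$. Squaring, integrating, and summing over $j$ gives $\theta\ge c/d$.

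Proposition 1 now gives the claims about KREDIT. If $d=o(N^2)$, condition (4) eventually holds for every fixed $\beta$. Algorithm 1 does not depend on $\beta$, so its power tends to one. This proves Corollary 1.

For Corollary 2, Theorem 2 gives $\theta_N^*\le C_1/(N\sqrt p)$. Theorem 1(b) gives $\theta_N^*\le C/\sqrt{pq}$, since $\mathcal A$ contains no law with a larger signal. Theorem 3 with $\gamma=(1-\alpha-\beta)/2$ gives the matching lower bound. $\square$
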